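# No Tuning Rule Makes the Lasso Dominate Least Squares: The Stein Effect for Lassos and Bayesian Lassos

Claude

*Autonomous unpublished manuscript*

**Abstract.** James–Stein shrinkage is tuned from the data so that its risk lies below that of least squares at every parameter value. We prove that the lasso cannot be tuned in this way. In the normal linear model, with any fixed design and quadratic loss, a lasso fit that is never worse than least squares must equal the least squares fit, however the tuning parameter is chosen. The same holds for every polyhedral penalty with one tuning parameter and, when the design has full column rank, for the corresponding posterior mean. With full rank and known error variance, no hyperprior rescues the Bayesian lasso, the Bayesian fused lasso or the horseshoe. In that setting, under prediction loss, a general norm penalty on $p$ coefficients is governed by one curvature index $\kappa$. Minimax hierarchies appear at the threshold $\kappa=1$, and proper ones at $\kappa=1+p/2$. For the Bayesian group lasso with an orthogonal design and $K$ groups of size $m\ge2$, a proper minimax hierarchy exists exactly when $K(m-2)>2$. Finally, in a balanced one-way layout with known variance and at least four levels, a Bayesian lasso with an improper hyperprior dominates least squares, although no tuned lasso does.

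**Keywords:** Minimaxity, Hierarchical Models, Tuning Parameters, Superharmonic Functions, Group Lasso

## 1 Introduction

Penalized regression is adopted largely in the hope of predicting better than least squares. Its accuracy depends on a tuning parameter, which may be selected by cross-validation, estimated by marginal likelihood, or given a prior. Kyung, Gill, Ghosh and Casella (2010) compared these devices for the lasso, the fused lasso, the group lasso and the elastic net. In their examples a prior on the tuning parameter did about as well as cross-validation, and the posterior mean often predicted better than the posterior mode. We ask when any such procedure is *guaranteed* to improve on least squares.

The model is
$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I), \tag{1}$$
where $X$ is a fixed $n\times p$ matrix of rank $d$. An unpenalized intercept is taken to have been projected out, which reduces $n$ by one. Under the prediction loss $|X\hat\beta-X\beta|^2/\sigma^2$, least squares has constant risk $d$ and is minimax. An estimator is therefore minimax precisely when it is nowhere worse than least squares. It *dominates* least squares if it is also better somewhere. By a *quadratic loss* we mean any positive definite quadratic form in $X\hat\beta-X\beta$, divided by $\sigma^2$. When $d=p$ this includes squared error in the coefficients.

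### 1.1 Lassos and Bayesian Lassos

For a seminorm $J$, the penalized estimator is
$$\hat\beta_\lambda\in\arg\min_\beta\ |y-X\beta|^2+\lambda J(\beta). \tag{2}$$
We call $J$ *polyhedral* if it is the maximum of finitely many linear functions. Examples are the lasso (Tibshirani 1996), the fused lasso (Tibshirani *et al.* 2005) with a fixed ratio between its two parameters, any penalty $\|D\beta\|_1$, and sorted $\ell_1$ norms. The group lasso penalty $\sum_k|\beta_{G_k}|$ of Yuan and Lin (2006) is not polyhedral.

When $J$ is a norm, the Bayesian version uses
$$\pi(\beta\mid\sigma,\lambda)\propto(\lambda/\sigma)^p\exp\{-\lambda J(\beta)/\sigma\}. \tag{3}$$
Park and Casella (2008) and Kyung *et al.* (2010) complete the hierarchy with
$$\pi(\sigma^2)\propto1/\sigma^2,\qquad \lambda^2\sim\text{gamma}(r,\delta), \tag{4}$$
where $r$ is the shape and $\delta$ the rate.

### 1.2 The Stein Effect

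Least squares is inadmissible when $d\ge3$ (Stein 1956; James and Stein 1961). Proper Bayes minimax estimators exist when $d\ge5$, and no spherically symmetric ones exist in lower dimensions (Strawderman 1971, 1972). Superharmonicity gives a general way to construct minimax estimators (Stein 1981; Fourdrinier, Strawderman and Wells 1998). For ridge regression there are many minimax tuning rules and hyperpriors; see Casella (1980), Maruyama and Strawderman (2005), and Tibshirani and Rosset (2019).

Minimaxity is compatible with exploiting sparsity. George (1986) obtained minimax estimators that shrink toward many subspaces at once, and Zhou and Hwang (2005) obtained minimax estimators with exact zeros. Neither construction is a tuned version of (2).

For the lasso itself, the closest work we know is Hansen (2016), who found that particular tuned lassos are worse than least squares over part of the parameter space. Castillo, Schmidt-Hieber and van der Vaart (2015) and Bhattacharya *et al.* (2016) showed that Bayesian lasso posteriors contract too slowly at sparse vectors. Those results concern specified rules or asymptotic rates. They leave open whether a better rule, or a better hyperprior, could give the lasso the guarantee that ridge regression has.

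### 1.3 Summary

Section 2 shows that no tuning rule does so for a polyhedral penalty. Section 3 treats hyperpriors when $d=p$ and $\sigma$ is known. It first rules out mixtures of Laplace priors, and then extends the dimension thresholds of Stein and Strawderman to arbitrary norms. Section 4 applies the results to the group lasso and separates the posterior mean from the mode in the one-way layout. Section 5 records the limits of the theory. Proofs follow the references.

## 2 Risk of the Tuned Lasso

A *tuning rule* is any measurable $\hat\lambda\ge0$ computed from the data and, possibly, from independent random numbers such as fold assignments. It need not be continuous. Cross-validation, unbiased risk estimation, information criteria, marginal maximum likelihood and the posterior mean of $\lambda$ are all tuning rules.

**Theorem 2.1.** *Let $J$ be a polyhedral seminorm and $\hat\lambda$ any tuning rule. Let $\hat\beta$ be one of the following.*

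*(a) The penalized estimator $\hat\beta_{\hat\lambda}$, for an arbitrary design $X$.*

*(b) For $d=p$, the mean of the density proportional to*
$$\exp\{-|y-X\beta|^2/(2\hat\sigma^2)-\hat\lambda J(\beta)/\hat\sigma\}.$$
*Here $\hat\sigma^2$ is a positive constant or, if $n>p$, a fixed positive multiple of the residual sum of squares.*

*(c) For $d=p$, $J$ a norm and $n-p>2r+3$, the posterior mean under (3) and (4).*

*Fix a quadratic loss and one value of $\sigma$. If the risk of $\hat\beta$ is at most that of least squares for every $\beta$, then $X\hat\beta$ equals the least squares fit almost surely.*

So none of these estimators dominates least squares, in any dimension. Any of them that gains at one parameter value must lose at another.

Polyhedrality is essential. For $J(\beta)=|X\beta|$, a suitable tuning of (2) gives the positive-part James–Stein estimator. Replacing this norm by a polyhedral approximation, however close, makes domination impossible.

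To describe the argument we pass to canonical form. Choose units so that the true $\sigma$ is one. Let the columns of $\Gamma$ be an orthonormal basis for the column space of $X$, and set
$$z=\Gamma'y,\qquad\theta=\Gamma'X\beta,\qquad h(\theta)=\min\{J(\beta):\Gamma'X\beta=\theta\}.$$
Then $z=\theta+Z$, where $Z$ has the $N_d(0,I)$ density $\phi$. The residuals and any randomization are independent of $z$, and their law does not involve $\theta$. Write the estimator as $\hat\theta=z-g$, and define
$$V(\theta)=E_\theta\, g,\qquad e(\theta)=E_\theta|g|^2 .$$

Suppose that $\hat\theta$ is minimax under prediction loss. The triangle inequality shows that $e$ is bounded, so $V$ is a bounded and smooth Gaussian convolution. Differentiating under the integral gives $E_\theta(z-\theta)'g=\operatorname{div}V(\theta)$. The excess risk over least squares is thus $e-2\operatorname{div}V$, and hence
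$$2\operatorname{div}V\ \ge\ e\ \ge\ |V|^2 . \tag{5}$$
This is the inequality behind the admissibility arguments of Hodges and Lehmann (1951) and Stein (1956).

We read $V$ as the velocity of a flow. By (5) the flow expands volume, and we show that its trajectories must move slowly. The James–Stein flow manages this by spreading out in three or more dimensions. For a polyhedral penalty we show that the trajectories are confined to thin tubes around finitely many rays, and these tubes are too small to hold the flow.

The link between admissibility and recurrence is due to Brown (1971). Our use of trajectories is in the spirit of the flow criterion of Lyons (1983) and the curve families of Fuglede (1957). Appendix 1 carries out the argument.

## 3 Hierarchical Models

Averaging over $\lambda$ is different from selecting a value, so general hyperpriors need their own treatment. Throughout this section $d=p$ and $\sigma$ is known. Priors may be improper, provided that the posterior is proper.

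### 3.1 Mixtures of Laplace Priors

**Theorem 3.1.** *Suppose that the prior for $\beta$ has a positive log-convex density on some nonempty open convex cone, and that the prior mass of a ball about the origin grows at most exponentially with its radius. If the posterior mean is minimax under some quadratic loss, then it is the least squares estimator.*

On the cone $0<\beta_1<\dots<\beta_p$, every density proportional to
$$\exp\Big\{-\sum_j\lambda_j|\beta_j|-\sum_j\lambda_j'|\beta_{j+1}-\beta_j|\Big\}$$
is log-linear. Mixtures of such densities are log-convex there, by Hölder's inequality. They also decrease along rays, so their mass grows at most polynomially.

Theorem 3.1 therefore covers the Bayesian lasso with any hyperprior, the Bayesian fused lasso with any joint hyperprior on its two parameters, and hierarchies with a separate $\lambda_j$ for each coefficient. The horseshoe of Carvalho, Polson and Scott (2010) is a Laplace mixture (Sagar and Bhadra 2022), so it is covered for every prior on its global scale. So are spike-and-slab priors with Laplace slabs that give the full model positive probability. None of these posterior means dominates least squares.

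### 3.2 General Norms

Now let $J$ be any norm, so that $h$ is a norm on $\mathbb R^p$. By convexity its Laplacian $\Delta h$ is a nonnegative measure. Define the *curvature index*
$$\kappa=\sup\{k\ge0:\ h\,\Delta h\ge k|\nabla h|^2\text{ as measures}\}. \tag{6}$$
Equivalently, $\kappa$ is the essential infimum of $h\Delta h/|\nabla h|^2$, computed from the absolutely continuous part of $\Delta h$. It depends on the penalty and on $X'X$, but not on the scale of either. Call $h$ *regular* if the infimum is attained at a nonzero point near which $h$ is $C^3$.

We will use the hyperpriors
$$H_{a,\delta}(d\lambda)=\lambda^{a-p-1}e^{-\delta\lambda^2}\,d\lambda,\qquad a>0,\ \delta>0 .$$
For $a=p+2r$ this is the gamma prior in (4).

**Theorem 3.2.** *Consider the posterior mean under (3), with a hyperprior for $\lambda$ on $(0,\infty)$, and use prediction loss.*

*(a) If $a<2(\kappa-1)$, then for all sufficiently large $\delta$ the hyperprior $H_{a,\delta}$ gives risk strictly below that of least squares at every $\beta$. If $a>2(\kappa-1)$, no value of $\delta$ gives a minimax estimator.*

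*(b) Some hyperprior gives a minimax estimator if $\kappa>1$. None does if $\kappa<1$.*

*(c) Some proper hyperprior gives a minimax estimator if $\kappa>1+p/2$, and that estimator is admissible. No proper hyperprior gives a minimax estimator if $\kappa<1+p/2$.*

*(d) If $h$ is regular, the negative statements in (b) and (c) also hold at $\kappa=1$ and $\kappa=1+p/2$, respectively.*

For the Euclidean norm $\kappa=p-1$, and the two thresholds become Stein's $p\ge3$ and Strawderman's $p\ge5$. The negative statements in (b)–(d) make no assumption about the shape or tails of the hyperprior. Theorems 3.1 and 3.2 are proved in Appendices 2 and 3.

## 4 Applications

### 4.1 The Group Lasso

Let $J(\beta)=\sum_{k=1}^Kw_k|\beta_{G_k}|$, with group sizes $m_k$ and weights $w_k>0$. If every $m_k\ge2$, then $h$ is regular for every design of full rank. Indeed, the ratio in (6) is smooth where no group vanishes, and on the unit sphere it tends to infinity as any group tends to zero. Theorem 3.2 then settles both existence questions.

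If $X'X$ is a multiple of the identity we may take $h=J$, so that
$$|\nabla h|^2=\sum_kw_k^2,\qquad \Delta h=\sum_k\frac{w_k(m_k-1)}{|\theta_{G_k}|}.$$
The Cauchy–Schwarz inequality gives
$$\kappa=\frac{\big(\sum_kw_k\sqrt{m_k-1}\big)^2}{\sum_kw_k^2}.$$

**Table 1:** Existence of minimax hierarchies when $X'X$ is a multiple of the identity and $\sigma$ is known. The group lasso has equal weights.

| Penalty | $\kappa$ | Some hyperprior | Some proper hyperprior |
|---|---|---|---|
| Lasso, fused lasso | $0$ | never | never |
| Group lasso, $K$ groups of size $m\ge2$ | $K(m-1)$ | iff $K(m-1)>1$ | iff $K(m-2)>2$ |
| Euclidean norm | $p-1$ | iff $p\ge3$ | iff $p\ge5$ |

Thus pairing the coefficients is enough to produce a Stein effect, while a proper hierarchy needs groups of at least three. In the setting of the table, the gamma prior in (4) gives domination for large $\delta$ if $K(m-2)>2r+2$. It fails for every $\delta$ if $K(m-2)<2r+2$.

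Multiplying $X'X$ by a constant has the same effect as multiplying $\delta$ by that constant. So if $X'X/n$ is held fixed and $p+2r<2(\kappa-1)$, any fixed $\delta>0$ gives domination for all large $n$.

### 4.2 Posterior Mean and Posterior Mode

In their birth weight analysis, Kyung *et al.* (2010) gave each level of a factor its own coefficient. With an intercept, such a coding has $d<p$. Theorem 2.1(a) still applies to the mode, but the negative results for the mean do not. The difference turns out to be real.

Consider the balanced layout $y_{ij}=\mu+\beta_i+\epsilon_{ij}$, $i=1,\dots,K$, with known $\sigma$ and prediction loss. Give $\mu$ a flat prior, and give $\beta$ the prior (3) with $J(\beta)=\sum_i|\beta_i|$.

**Theorem 4.1.** *There is a constant $b_0\in(1,2)$ with the following property. For every $K\ge4$ and $1<b\le b_0$, the posterior mean under the hyperprior $\lambda^{b-K-1}d\lambda$ has strictly smaller risk than least squares at every parameter value. In the same model, no tuning rule makes the lasso dominate least squares.*

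The bound $K\ge4$ cannot be lowered, because least squares is admissible for the $K-1$ contrasts when $K\le3$. The posterior mean integrates over the redundant direction, which curves the prior on the fitted values. The mode minimizes over that direction, which leaves the penalty polyhedral. Appendix 4 gives the proof.

## 5 Discussion

For a polyhedral penalty, the choice between cross-validation, marginal likelihood and other tuning rules can change where the estimator loses to least squares. It cannot remove the loss without also removing every gain. For Bayesian hierarchies with a design of full rank, the possibility of a uniform improvement is decided by the curvature of the penalty. The group lasso can have enough curvature, and the lasso and fused lasso have none.

These are exact comparisons of risk functions. They give no lower bound on the size of the loss, which may be very small, and they do not conflict with the large gains of the lasso at sparse vectors.

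Several cases remain open. Theorem 2.1 concerns one tuning parameter, so it does not cover data-dependent weights or separate tuning of the two fused lasso parameters. The elastic net penalty is not a seminorm and falls outside our results. Theorems 3.1, 3.2 and 4.1 assume a known variance, and Theorem 3.2 leaves the boundary values undecided for norms that are not regular. We have also not characterized the designs with $d<p$ for which a Bayesian lasso can be minimax.

## Appendix

We work in the canonical form of Section 2. The letters $c$ and $C$ denote positive constants that may change from line to line, and $L$ is a Lipschitz constant for $h$.

### 1. Proof of Theorem 2.1

The seminorm $h$ is polyhedral, because its epigraph is a linear image of that of $J$. Thus $h(\theta)=\max_{v\in P}v'\theta$ for a symmetric polytope $P$. For $g$ in the span of $P$, put
$$\ell(g)=\min\{t\ge0:g\in tP\}.$$
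On that span, $c|g|\le\ell(g)\le C|g|$.

We give the proof for prediction loss. For the loss $(\hat\theta-\theta)'Q(\hat\theta-\theta)$ the excess risk is $E_\theta\, g'Qg-2\operatorname{div}(QE_\theta g)$. Replace $\theta,z,g,P$ by $Q^{-1/2}\theta,\ Q^{-1/2}z,\ Q^{1/2}g,\ Q^{1/2}P$. Then (5), condition (7) below, and the formula $g=-\nabla\log m$ of Appendix 2 all keep their form. The only change is that $Z$ has covariance $Q^{-1}$. The arguments in Appendices 1.3 and 2 apply to any nondegenerate normal $Z$.

#### 1.1 A Property of the Three Estimators

We show that in each case $g$ lies in the span of $P$ and
$$\ell(g)h(z)-g'z\le|g|\,(W+C|g|). \tag{7}$$
Here $W\ge0$ is a random variable with all moments finite, whose law does not depend on $\theta$.

**Case (a).** The fit $\hat\theta$ minimizes $|z-\theta|^2+\hat\lambda h(\theta)$. Hence $g\in(\hat\lambda/2)P$ and $g'\hat\theta=(\hat\lambda/2)h(\hat\theta)\ge\ell(g)h(\hat\theta)$. Since $z=\hat\theta+g$, the left side of (7) is at most $\ell(g)h(g)\le C|g|^2$.

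**Cases (b) and (c).** Let $\vartheta$ be a posterior draw, and write $\langle\cdot\rangle$ for posterior expectation. Let $\tau$ be the working standard deviation, and put $\gamma=\lambda/\tau$. These are fixed given the data in (b), and are integrated out in (c). Given $(\gamma,\tau)$, the density of $\vartheta$ is proportional to
$$\exp\{-|z-\vartheta|^2/(2\tau^2)-\gamma h(\vartheta)\}.$$
Integration by parts gives $g=\langle\tau^2\gamma\nabla h(\vartheta)\rangle$. So $\ell(g)\le A:=\langle\tau^2\gamma\rangle$, and we may assume $A>0$.

For fixed $(\gamma,\tau)$ the marginal density of $z$ is even and log-concave, so it decreases along rays. The conditional value of $g$ is $-\tau^2$ times its logarithmic gradient. Averaging gives $g'z\ge0$. Homogeneity of $h$ gives $\nabla h(\vartheta)'z\ge h(z)-2L|\vartheta-z|$. Therefore
$$\ell(g)h(z)-g'z\le\frac{\ell(g)}A\{Ah(z)-g'z\}\le2L\,\ell(g)M,\qquad M=\frac{\langle\tau^2\gamma|\vartheta-z|\rangle}{\langle\tau^2\gamma\rangle}.$$

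Given $(\gamma,\tau)$, the covariance of $\vartheta$ is at most $\tau^2I$ (Brascamp and Lieb 1976). In case (b) this gives $M\le|g|+\hat\sigma\sqrt p$, which proves (7).

In case (c), let $S$ be the residual sum of squares and $a=p+2r$. The posterior density of $(\gamma,\tau)$ is proportional to
$$\gamma^{a-1}e^{-\delta\gamma^2\tau^2}\,E e^{-\gamma h(z+\tau Z)}\,w(\tau),\qquad w(\tau)=\tau^{2r-(n-p)-1}e^{-S/(2\tau^2)} .$$
By Jensen's inequality and the subgradient inequality,
$$e^{-\gamma h(z)-L\gamma\tau\sqrt p}\le Ee^{-\gamma h(z+\tau Z)}\le\min\{1,\ e^{-\gamma h(z)+L^2\gamma^2\tau^2/2}\}.$$
On the right use $\min(1,x)\le x^t$ with $t=\min(1,\delta/L^2)$. It follows that, for $j=1,2$,
$$\int_0^\infty\gamma^{a-1+j}e^{-\delta\gamma^2\tau^2}Ee^{-\gamma h(z+\tau Z)}d\gamma\asymp(h(z)+\tau)^{-a-j},$$
with constants free of $z$ and $\tau$. The conditional mean of $|\vartheta-z|$ is at most $L\tau^2\gamma+\tau\sqrt p$. Hence
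$$M\le C\,\frac{\int\tau^3(h(z)+\tau)^{-a-1}w(\tau)\,d\tau}{\int\tau^2(h(z)+\tau)^{-a-1}w(\tau)\,d\tau}\le C\,\frac{\int\tau^3w(\tau)\,d\tau}{\int\tau^2w(\tau)\,d\tau}=C\sqrt S .$$
The second inequality holds because a decreasing weight lowers the mean of $\tau$. The integrals are finite because $n-p>2r+3$. This proves (7) in case (c).

#### 1.2 Curves That Climb a Polyhedral Seminorm

Let $\mathcal V=\{v\in P:h(v)=|v|^2\}$. A point $v\in\mathcal V$ lies in the face $P_v=\{w\in P:v'w=|v|^2\}$, and it is the point of that face nearest the origin. Since $P$ has finitely many faces, $\mathcal V$ is finite.

**Lemma A.1.** *Let $x:[0,\infty)\to\mathbb R^d$ be $C^1$ with velocity $\dot x(s)\in P$, and put $\varepsilon=h(x)-x'\dot x\ge0$. Suppose that $\int_0^s\varepsilon=O(s^{1+\alpha})$ as $s\to\infty$, where $0<\alpha<1$. Then, for some $v\in\mathcal V$,*
$$\int_s^{2s}|x(t)-tv|\,dt=O(s^{1+\alpha}).$$

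*Proof.* Subtracting $x(0)$ changes $\varepsilon$ by a bounded amount, so assume $x(0)=0$. Then $u(s)=x(s)/s$ lies in $P$. The function $b(u)=h(u)-|u|^2$ is nonnegative on $P$, its zero set there is $\mathcal V$, and
$$\frac d{ds}\frac{|u|^2}2=\frac{b(u)}s-\frac{\varepsilon}{s^2}. \tag{8}$$
Since $\int_s^\infty\varepsilon\, t^{-2}dt=O(s^{\alpha-1})$, we get $\int_1^\infty b(u)\,ds/s<\infty$. As a function of $\log s$, $b(u)$ is Lipschitz, so it tends to zero. Because $\mathcal V$ is finite and $u$ is continuous, $u(s)$ converges to some $v\in\mathcal V$.

Put $\eta(w)=|v|^2-v'w$. This affine function is nonnegative on $P$ and vanishes there exactly on $P_v$. For all $w\in P$ and all $u$ sufficiently near $v$,
$$\operatorname{dist}(w,P_v)\le C\eta(w),\qquad h(u)-u'w\ge\tfrac12\eta(w). \tag{9}$$
By convexity it suffices to check these at the vertices of $P$. Both are trivial at vertices in $P_v$. At the other vertices $\eta(w)>0$, and $h(u)-u'w\to\eta(w)$ as $u\to v$.

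We next claim that
$$b(u)\ge c|u-v|\qquad\text{for }u\in P\text{ near }v. \tag{10}$$
Let $\bar u$ be the point of $P_v$ nearest to $u$. Near $v$ the polytope $P_v$ agrees with its tangent cone. So there is a constant $\rho>0$ such that, if $\bar u\ne v$, the point $v+\rho(\bar u-v)/|\bar u-v|$ lies in $P_v$. Test $h(u)$ against this point and against $v$, and use $v'(\bar u-v)=0$. This gives
$$h(u)\ge v'u+\rho\,(|u-v|-2|u-\bar u|)_+ ,$$
which also holds when $\bar u=v$. Now $v'u-|u|^2=\eta(u)-|u-v|^2$. With the first part of (9) we obtain
$$b(u)\ge\eta(u)+\rho\,\big(|u-v|-C\eta(u)\big)_+-|u-v|^2,$$
and (10) follows.

The second part of (9) gives $\eta(\dot x(s))\le2\varepsilon(s)/s$ for large $s$. Hence $s\,\eta(u(s))=\int_0^s\eta(\dot x)=O(s^\alpha)$, and
$$\tfrac12(|v|^2-|u(s)|^2)\le\eta(u(s))=O(s^{\alpha-1}).$$
Integrating (8) from $s$ to infinity now gives $\int_s^\infty b(u)\,dt/t=O(s^{\alpha-1})$. By (10), $\int_s^{2s}t\,|u(t)-v|\,dt=O(s^{1+\alpha})$, as required. ∎

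#### 1.3 The Flow

Suppose that $\hat\theta$ is minimax and that $g\ne0$ with positive probability. Then $e$ and $\Lambda(\theta)=E_\theta\ell(g)$ are continuous, bounded and everywhere positive. Moreover $V/\Lambda\in P$ and $\Lambda\le C\sqrt e$.

Set $\alpha=1/(4d)$. Let $T$ be the set of points $\theta$ lying within distance $(1+|\theta|)^{2\alpha}$ of one of the rays $\{tv:t\ge0\}$, $v\in\mathcal V$. The volume of $T\cap\{|\theta|\le R\}$ is $O(R^{1+2\alpha(d-1)})$, and this exponent is less than $3/2$. Therefore
$$F(\theta)=(1+|\theta|)^{-d-1}+(1+|\theta|)^{-3/2}\,1_T(\theta)$$
is integrable.

**Step 1: choosing a trajectory.** Since $V$ is smooth and bounded, it generates a flow $\Phi_t$ defined for all real $t$. The Jacobian of the flow is
$$\mathcal J_t(\theta)=\exp\int_0^t\operatorname{div}V(\Phi_u\theta)\,du .$$
The change of variables $x=\Phi_t\theta$ gives
$$\int\operatorname{div}V(\theta)\,\mathcal J_t(\theta)^{1/2}F(\Phi_t\theta)\,d\theta=\int F(x)\operatorname{div}V(\Phi_{-t}x)\exp\Big\{-\tfrac12\int_0^t\operatorname{div}V(\Phi_{-u}x)\,du\Big\}dx .$$
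The integral of the right side over $t>0$ is at most $2\int F<\infty$. By (5), $\operatorname{div}V\ge e/2>0$. So there is a trajectory $\theta_t$ with
$$\int_0^\infty F(\theta_t)\exp\{\mathcal E(t)/4\}\,dt<\infty,\qquad\text{where }\ \mathcal E(t)=\int_0^te(\theta_u)\,du. \tag{11}$$

**Step 2: the trajectory has little energy.** Put $s(t)=\int_0^t\Lambda(\theta_u)\,du$. Then $|\theta_t|\le C(1+s(t))$. If $s$ were bounded, $F(\theta_t)$ would be bounded below, contrary to (11). So $s(t)\to\infty$. Since $e$ is bounded, (11) also gives
$$4\big(\exp\{\mathcal E(t)/4\}-1\big)=\int_0^te(\theta_u)\exp\{\mathcal E(u)/4\}\,du\le C(1+s(t))^{d+1}.$$
Consequently
$$\mathcal E(t)\le C\log(2+s(t)). \tag{12}$$

**Step 3: the trajectory follows a ray.** Let $D(\theta)=\Lambda(\theta)h(\theta)-\theta'V(\theta)$ and $W_1=W+C|Z|$. By (7),
$$D(\theta)=E_\theta\{\ell(g)h(\theta)-g'\theta\}\le Ce(\theta)+E_\theta\,|g|W_1 .$$
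For any $\rho>0$ we have $|g|W_1\le\rho|g|+|g|^2+W_1^2\,1\{W_1>\rho\}$. Take $\rho=(1+|\theta|)^\alpha$. Because $W_1$ has all moments finite,
$$D(\theta)\le C\{(1+|\theta|)^\alpha\Lambda(\theta)+e(\theta)+F(\theta)\}.$$
With (11) and (12), this yields $\int_0^tD(\theta_u)\,du=O(s(t)^{1+\alpha})$.

Reparametrize the trajectory by $x(s(t))=\theta_t$. Its velocity is $V/\Lambda\in P$, and $\varepsilon\,ds=D\,dt$. Lemma A.1 applies and provides a point $v\in\mathcal V$. By Markov's inequality, for each large $R$ there is a set $I_R\subset[R,2R]$ of measure at least $R/2$ on which $|x(s)-sv|\le CR^\alpha$.

If $v\ne0$, these points $x(s)$ lie in $T$ and have norm $O(R)$. If $v=0$, they have norm $O(R^\alpha)$, and $\alpha(d+1)\le1/2$. In either case
$$F(x(s))\ge cR^{-3/2}\qquad\text{for }s\in I_R .$$

**Step 4: the contradiction.** Let $\tau_R$ be the measure of $\{t:s(t)\in I_R\}$. By the Cauchy–Schwarz inequality, the bound $\Lambda^2\le Ce$ and (12),
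$$\frac R2\le\int_{\{s(t)\in I_R\}}\Lambda(\theta_t)\,dt\le C(\tau_R\log R)^{1/2}.$$
Thus $\tau_R\ge cR^2/\log R$, and
$$\int_0^\infty F(\theta_t)\,dt\ge cR^{1/2}/\log R$$
for all large $R$. This contradicts (11). Hence $g=0$ almost surely. ∎

### 2. Proof of Theorem 3.1

Let $m$ be the marginal density of $z$, and put $\psi=\log m$. The posterior mean has $g=-\nabla\psi$. The growth condition gives $|\psi(z)|\le C(1+|z|^2)$, so $\bar\psi=\psi*\phi$ is well defined and $V=-\nabla\bar\psi$. For a minimax estimator, (5) becomes
$$2\Delta\bar\psi+|\nabla\bar\psi|^2\le0 . \tag{13}$$
Equivalently, $U=\exp(\bar\psi/2)$ is superharmonic.

We need two consequences of the mean value inequality for a continuous superharmonic function $U_0\ge0$.

1. If $U_0\not\equiv0$, then $U_0(\theta)\ge c(1+|\theta|)^{-p}$. To see this, average over a ball centered at $\theta$ that contains a fixed ball on which $U_0>0$.
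2. If $\inf U_0=0$, the average of $U_0$ over $B(0,R)$ tends to zero as $R\to\infty$. To see this, compare with the average over $B(\theta,R+|\theta|)$, where $U_0(\theta)$ is small.

Let $\mathcal C$ be the cone on which the prior density $\pi$ is log-convex. A convex function lies above an affine one, so $\pi(\theta)\ge ce^{-C|\theta|}$ on $\mathcal C$. Choose an open circular subcone $\mathcal C_0$ and a constant $c_0>0$ such that $B(\theta,3c_0|\theta|)\subset\mathcal C$ for all $\theta\in\mathcal C_0$.

Fix $\theta\in\mathcal C_0$ with $R=|\theta|$ large, and let $\rho=c_0R$. On $B(\theta,2\rho)$ the function
$$m_1(z)=\int_{|x|<\rho}\pi(z+x)\phi(x)\,dx$$
is log-convex and at least $e^{-CR}$. The growth condition gives $0\le m-m_1\le e^{-cR^2}$ there. Hence $\psi-\log m_1=O(e^{-cR^2})$ on this ball.

Let $\chi\ge0$ be a smooth cutoff that equals one on $B(0,\rho)$, is supported in $B(0,2\rho)$, and has bounded derivatives. Then
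$$\Delta\bar\psi(\theta)=\int\psi(\theta+x)\Delta\phi(x)\,dx=\int\log m_1(\theta+x)\,\Delta(\chi\phi)(x)\,dx+O(e^{-cR^2}).$$
The last integral is nonnegative, because $\log m_1$ is convex. By (13), $|\nabla\bar\psi(\theta)|=O(e^{-c|\theta|^2})$ on $\mathcal C_0$. So there is a constant $U_\infty$ such that
$$U(\theta)=U_\infty+O(e^{-c|\theta|^2})\qquad\text{on }\mathcal C_0 .$$

Apply the two facts to $U_0=U-\inf U$. The cone $\mathcal C_0$ occupies a fixed fraction of each ball $B(0,R)$, so the second fact gives $U_\infty=\inf U$. The first fact then forces $U_0\equiv0$. Thus $V\equiv0$, and (5) gives $e\equiv0$. ∎

### 3. Proof of Theorem 3.2

Under a hyperprior $H$, the prior density of $\theta$ is $\pi=f(h)$, where
$$f(x)=\int\lambda^pe^{-\lambda x}H(d\lambda).$$
Write $\omega=-f'/f$. In this appendix and the next, primes on functions of one variable denote derivatives.

#### 3.1 Domination

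Take $H=H_{a,\delta}$ with $a+2<2\kappa$. Constants here do not depend on $z$ or on $\delta$, which is large.

Let $\mu_j$ be the moments of the density proportional to $\lambda^{a-1}e^{-\lambda x-\delta\lambda^2}$. Then $\omega=\mu_1$ and $f''/f=\mu_2$. Integration by parts gives
$$(a+j)\mu_j=x\mu_{j+1}+2\delta\mu_{j+2}.$$
Use this for $j=0,1$, together with $\mu_3/\mu_2\ge\mu_2/\mu_1$. We obtain
$$x\omega\le a,\qquad\omega^2\le\frac a{2\delta},\qquad\omega^2\le\frac{f''}f\le\Big(1+\frac1a\Big)\omega^2 . \tag{14}$$
In particular, $1/\omega$ is Lipschitz with constant $1/a$.

Put $\xi=-\nabla\log\pi=\omega(h)\nabla h$, and define
$$N=\frac1{m(z)}\int\omega(h(\theta))\,\pi(\theta)\,\phi(z-\theta)\,\Delta h(d\theta).$$
By (6) and (14), $\omega(h)\Delta h\ge(\kappa/a)|\xi|^2$. Hence $\langle|\xi|^2\rangle\le aN/\kappa$. Also $\nabla m/m=-\langle\xi\rangle$, and
$$\Delta m/m\le(1+1/a)\langle|\xi|^2\rangle-N .$$
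By Stein (1981), the excess risk is the expectation of $2\Delta m/m-|\nabla m|^2/m^2$. The preceding bounds give
$$\frac{2\Delta m}m-\frac{|\nabla m|^2}{m^2}\le-\Big(2-\frac{a+2}\kappa\Big)N+\big\langle|\xi-\langle\xi\rangle|^2\big\rangle. \tag{15}$$

We show that the last term is at most $C\omega_0N$, where $\omega_0=\omega(h(z))$. Let $B$ be the ball $|\theta-z|\le c/\omega_0$, with $c$ small. On $B$, the Lipschitz bound for $1/\omega$ gives
$$\omega(h)\asymp\omega_0,\qquad|\omega(h)-\omega_0|\le C\omega_0^2|\theta-z|,\qquad\pi(\theta)\asymp\pi(z).$$
For large $\delta$ we have $|\xi|\le1$ everywhere, so $m(z)\asymp\pi(z)$. The posterior density is therefore comparable to $\phi(z-\theta)$ on $B$, and the posterior mass outside $B$ is $O(\omega_0^3)$. With $v=E\nabla h(z+Z)$, it follows that
$$\big\langle|\xi-\langle\xi\rangle|^2\big\rangle\le\big\langle|\xi-\omega_0v|^2\big\rangle\le C\omega_0^2\,E|\nabla h(z+Z)-v|^2+C\omega_0^3 .$$

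We now use the Gaussian inequality $E|k(Z)-Ek(Z)|\le\sqrt{\pi/2}\,E|\nabla k(Z)|$ for smooth $k$ (Pisier 1986). Apply it to the partial derivatives of a mollification of $h$. Since $\nabla h$ is bounded and the Hessian of a convex function is controlled by its trace, passing to the limit gives
$$E|\nabla h(z+Z)-v|^2\le C\int\phi(z-\theta)\,\Delta h(d\theta)\le\frac{CN}{\omega_0}+C\omega_0 .$$
For the last step, split the integral at $B$ and note that $\Delta h$ has uniformly bounded mass on unit balls.

Finally, $|\nabla h|\ge c$ almost everywhere, because $h$ is a norm. So $N\ge(\kappa/a)\langle|\xi|^2\rangle\ge c\omega_0^2$. The last term of (15) is therefore at most $C\omega_0N\le CN/\sqrt\delta$. For large $\delta$, (15) is negative for every $z$.

This proves the first half of (a). Taking $a$ small proves existence in (b). Taking $p<a<2(\kappa-1)$ proves existence in (c). In that case the estimator is the unique Bayes rule for a proper prior and has finite Bayes risk, so it is admissible.

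#### 3.2 Necessity

Let $H$ be any hyperprior whose posterior mean is minimax. Let $k>\kappa$, or let $k=\kappa$ if $h$ is regular. We prove that
$$k>1\qquad\text{and}\qquad f(x)\ge cx^{2-2k}\ \text{ for large }x. \tag{16}$$

This gives all the remaining assertions. The first inequality handles (b). A proper prior has $\int f(x)x^{p-1}dx<\infty$, which forces $k>1+p/2$ and handles (c). The choice $k=\kappa$ gives (d). For $H_{a,\delta}$ we have $f(x)=O(x^{-a})$, which forces $a\le2k-2$ and completes (a).

**Step 1: comparing $U$ with $\sqrt\pi$.** The prior decreases along rays, so it satisfies the growth condition, and the function $U$ of Appendix 2 is superharmonic. Put $u=\sqrt f$ and $q=-u'=u\omega/2$. Both are positive and decreasing, and $u(x)\to0$ as $x\to\infty$.

The functions $f$ and $-f'$ are decreasing and log-convex. Their logarithms are therefore Lipschitz on $[1,\infty)$. On that interval $\omega$ is bounded and $\log\omega$ is Lipschitz.

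Let $x=h(z)$ be large, and write $m(z)=Ef(h(z+Z))$. The event $h(z+Z)<1$ contributes $O(e^{-cx^2})$, which is $O(|f'(x)|)$. Off this event,
$$|f(h(z+Z))-f(x)|\le C|f'(x)|e^{C|Z|}.$$
Also $m(z)\ge cf(x)$. Hence $\psi(z)=\log f(x)+O(\omega(x))$.

For $x,x_1\ge1$ we have
$$|\log f(x_1)-\log f(x)|+\omega(x_1)\le C\omega(x)e^{C|x_1-x|}.$$
So a second Gaussian average preserves the estimate, and $\bar\psi=\log f(h)+O(\omega(h))$. Exponentiating,
$$|U-u(h)|\le Cq(h)\qquad\text{for large }h. \tag{17}$$
Since $U\ge c(1+|\theta|)^{-p}$ and $q\le Cu$, it follows that $u(x)\ge cx^{-p}$. As $u(x)=\int_x^\infty q$, the function $q$ cannot decay faster than every power of $x$.

**Step 2: test functions.** Let $\chi\ge0$ be smooth away from the origin, homogeneous of degree zero, and not identically zero. By homogeneity, the images of the measures $\chi|\nabla h|^2d\theta$ and $\chi h\Delta h$ under the map $h$ have the forms $Ax^{p-1}dx$ and $Bx^{p-1}dx$, for constants $A>0$ and $B\ge0$.

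Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Define
$$\varphi=\chi\,h^{k+1-p}\{\zeta(h)-\zeta(h/2)\}.$$
This is a nonnegative Lipschitz function supported on $1\le h\le4$, and $\Delta\varphi$ is a finite measure. For every small $\varepsilon>0$ we can choose $\chi$ so that
$$B\le(k+C\varepsilon)A,\qquad|\Delta\varphi|(\mathbb R^p)\le CA\varepsilon^{-2}. \tag{18}$$

If $k>\kappa$, the homogeneous measure $h\Delta h-k|\nabla h|^2$ is not nonnegative. So one fixed $\chi$ has $B\le kA$, and it serves for all $\varepsilon$. If $k=\kappa$ and $h$ is regular, take a bump of angular width $\varepsilon$ about the minimizing direction. Then $A\asymp\varepsilon^{p-1}$, the ratio in (6) is at most $\kappa+C\varepsilon$ on the support, and $|\Delta\varphi|(\mathbb R^p)=O(\varepsilon^{p-3})$.

**Step 3: an almost monotone quantity.** Put $\varphi_R(\theta)=\varphi(\theta/R)$. Superharmonicity gives $\int U\,\Delta\varphi_R\le0$. By (17) and (18),
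$$\int u(h)\,\Delta\varphi_R\le CA\varepsilon^{-2}R^{p-2}q(R). \tag{19}$$

Define
$$\Psi(R)=\int_1^2\zeta'(t)\,(Rt)^kq(Rt)\,dt .$$
Since $\Delta u(h)=u''(h)|\nabla h|^2+u'(h)\Delta h$, the left side of (19) equals
$$R^{p-1-k}\int\{\zeta(x/R)-\zeta(x/2R)\}\,x^k\Big(Au''(x)+\frac{Bu'(x)}x\Big)dx .$$
Use the first part of (18), recall that $u'<0$, and integrate $(x^ku')'$ by parts. The expression is then seen to be at least
$$AR^{p-1-k}\{\Psi(R)-\Psi(2R)\}-CA\varepsilon R^{p-1}q(R).$$
Choose $\varepsilon=R^{-1/3}$, and note that $\Psi(R/2)\ge(R/2)^kq(R)$. Writing $\Psi_j=\Psi(2^j)$, we obtain for large $j$
$$\Psi_{j+1}\ge\Psi_j-C2^{-j/3}\Psi_{j-1}. \tag{20}$$

If $\Psi_j/\Psi_{j-1}$ tended to zero, $q$ would decay faster than every power, contrary to Step 1. So for some $c_1\in(0,1/2)$ there are arbitrarily large $j$ with $\Psi_j\ge c_1\Psi_{j-1}$. At a sufficiently large such $j$, (20) gives
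$$\Psi_{j+1}\ge(1-Cc_1^{-1}2^{-j/3})\Psi_j\ge c_1\Psi_j .$$
By induction this persists for all larger $j$. The product of these factors converges to a positive limit, so $\Psi_j$ is bounded below.

Because $q$ is decreasing, $q(x)\ge cx^{-k}$ for large $x$. Since $u(x)=\int_x^\infty q$ is finite, we conclude that $k>1$ and $u(x)\ge cx^{1-k}$. This is (16). ∎

### 4. Proof of Theorem 4.1

The statement about the lasso is Theorem 2.1(a). For the posterior mean, let $\theta\in\mathbb R^K$ be the vector of standardized cell means. Integrating out $\lambda$ and $\mu$ gives, up to a constant,
$$\pi(\theta)=\int_{-\infty}^\infty G(\mu)^{-b}d\mu,\qquad G(\mu)=\frac1K\sum_{i=1}^K|\theta_i-\mu| .$$
For $1<b<2$, this is comparable to the distance from $\theta$ to the line of constant vectors, raised to the power $1-b$. So $\pi$ is locally integrable, tends to infinity at that line, and gives a proper posterior.

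As distributions, $|\nabla_\theta G|^2=1/K$ and $\Delta_\theta G=G''$, where primes refer to $\mu$. Integrating by parts in $\mu$, we find that away from the line
$$\Delta\pi=\frac{b(b+1)}K\int(1-KG'^2)\,G^{-\nu}d\mu,\qquad\nu=b+2 .$$
For $K\ge4$ it therefore suffices to prove
$$\int(4G'^2-1)\,G^{-\nu}d\mu\ge0 . \tag{21}$$
Indeed, (21) makes $\min(\pi,M)$ superharmonic for every constant $M$, so $\pi$ and $m$ are superharmonic. As $m$ is not constant, the excess risk $E_\theta\{2\Delta m/m-|\nabla m|^2/m^2\}$ is then strictly negative.

The function $G$ is convex and satisfies $G(\mu)\ge|\mu-\bar\theta|$. After translating and rescaling, assume that $\bar\theta=0$ and $\min G=1$. Put $q(x)=\min(x^\nu-1,4)$ for $x\ge1$. Then
$$4G'^2-1\ge4\sqrt{q(G)}\,|G'|-\{1+q(G)\},$$
and
$$\{1+q(G)\}G^{-\nu}=\min(1,5G^{-\nu})\le\min(1,5|\mu|^{-\nu}).$$
Since $G$ decreases from infinity to one and then increases to infinity, the left side of (21) is at least
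$$8\int_1^\infty\sqrt{q(x)}\,x^{-\nu}dx-\frac{2\nu}{\nu-1}5^{1/\nu}. \tag{22}$$
This bound is continuous in $\nu$ and does not involve $K$ or $\theta$. At $\nu=3$, the substitution $t^2=x^3-1$ turns it into
$$\frac{16}3I(5/3)-\frac75\,5^{1/3},\qquad\text{where }\ I(s)=\int_0^2\frac{t^2\,dt}{(1+t^2)^s}.$$
Now $I(1)=2-\arctan2<0.893$ and $I(3/2)=\operatorname{arsinh}2-2/\sqrt5>0.549$. Hölder's inequality gives
$$I(5/3)\ge\{I(3/2)^4/I(1)\}^{1/3}>0.466 .$$
So at $\nu=3$ the value of (22) exceeds $2.48-2.40>0$. By continuity it stays positive for $3\le\nu\le b_0+2$, for some $b_0\in(1,2)$. This proves (21). ∎
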